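# A MULTIPLIER RULE FOR INEQUALITIES UNDER SIGN CONDITIONS ON JACOBIANS, WITH A CONVERSE

Claude

*Autonomous unpublished manuscript*

TABLE OF CONTENTS

1. Introduction
2. Preliminary theorems on inequalities and chains
3. Necessary conditions involving the signs of Jacobians
4. Special cases and examples
5. A converse theorem

List of references

## 1. Introduction

Let $f(x)$ have a relative minimum at the origin among the points of $\mathbb R^n$ which satisfy

$$g_\alpha(x)\ge 0\qquad(\alpha=1,\dots,m).$$

Such points are called *admissible*. We say that the *multiplier rule* holds if there are constants $l_\alpha\le0$ for which the gradient of $f+\sum l_\alpha g_\alpha$ vanishes at the origin. Karush [1] derived this rule from the existence of admissible arcs. Here we derive it from the signs of certain Jacobians at inadmissible points, and we determine which tables of these signs guarantee it in the class of functions described next.

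Inactive constraints are discarded, so that every $g_\alpha(0)=0$. Throughout, $f$ and the $g_\alpha$ are differentiable at the origin, and we put $a_\alpha=\nabla g_\alpha(0)$. The $g_\alpha$ are also assumed *pointwise Lipschitz*, meaning that

$$\limsup_{x'\to x}\frac{|g_\alpha(x')-g_\alpha(x)|}{|x'-x|}<\infty$$

at every $x$ near the origin. Differentiable functions and locally Lipschitz functions have this property.

Let $L$ be the cone of solutions of the system $a_\alpha\cdot\lambda\ge0$. Its nonzero elements are the *admissible directions*. A direction $\lambda$ is *tangent* if there are admissible points $t_k\lambda_k$ with $t_k\downarrow0$ and $\lambda_k\to\lambda$. A set $I$ of indices is *balanced* if the convex hull of the $a_i$, $i\in I$, contains the origin, and *free* otherwise.

Three known theorems serve for comparison. In each the functions are of class $C^1$ and $f(0)$ is a minimum.

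**THEOREM 1:1** (Karush [1, Theorem 3:2]). *If every admissible direction is the initial direction of an admissible arc from the origin, the multiplier rule holds.*

It is enough that the tangent directions generate $L$ as a closed convex cone [2], and this is necessary if the rule is to hold for every $f$ [3]. These hypotheses presuppose a knowledge of the admissible set. Later work has therefore sought conditions on the $g_\alpha$ which imply them.

**THEOREM 1:2** (Hestenes [4]; Bertsekas and Ozdaglar [5]). *If the multiplier rule fails, the constraints of some balanced set are violated simultaneously at points arbitrarily near the origin.*

The absence of such a set is called quasinormality.

**THEOREM 1:3** (see Ioffe [6]). *The multiplier rule holds if there is an error bound, that is, if near the origin the distance to the admissible set is at most a constant times $\max_\alpha\max(0,-g_\alpha)$.*

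For functions of class $C^2$ an error bound follows from quasinormality [7]. It also follows from constant rank of the subspace component [8], which includes the Mangasarian–Fromovitz, constant rank and constant positive linear dependence conditions. Further refinements are the constrained rank condition discussed in [9], the cone-continuity property [10], and directional quasinormality (see [11]). Rules for functions not of class $C^1$ are given in [12] and [13]. Hurwicz and Richter [14] found minimal conditions among those expressed by the Jacobian matrix at the minimizing point.

Theorem 1:2 produces one balanced set. We show that failure of the rule produces a whole signed triangulation surrounding the origin in the space of gradients. The constraints of each of its balanced simplices are violated together, and nearly equally, on a set of positive measure where their Jacobian has a prescribed sign (Theorem 3:1). This gives a multiplier rule which contains Theorem 1:1 (Theorem 3:2). Section 4 shows that it also contains Theorems 1:2 and 1:3. The same section gives a polynomial system which passes our test but satisfies none of the error bound, quasinormality, rank or cone-continuity conditions above.

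In Section 5 we prove that a table of signs guarantees the rule if and only if no such triangulation fits it. This equivalence concerns the class of all systems obeying a given table, not an individual system. The counterexamples are everywhere differentiable and locally Lipschitz. Necessity within the class $C^1$ is not claimed.

The use of Brouwer's theory to avoid continuous derivatives goes back to Halkin [12]. Mapping a sphere into the nerve of a covering is a familiar device in theorems of Knaster–Kuratowski–Mazurkiewicz type [15]. Theorem 2:1 is a nonlinear counterpart of the description by flips of the changes in a polytope whose facets are translated [16].

## 2. Preliminary theorems on inequalities and chains

Let $J$ be the set of indices $\alpha$ for which $a_\alpha\cdot\lambda=0$ throughout $L$. Let $Y$ be the span of the $a_\alpha$, $\alpha\in J$, and let $r=\dim Y$. We identify $Y$ with $\mathbb R^r$ by a fixed orthonormal basis $e_1,\dots,e_r$. An admissible direction $\lambda$ is *interior* if $a_\alpha\cdot\lambda>0$ for every $\alpha\notin J$.

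**LEMMA 2:1.** *If $L\ne\{0\}$, the interior directions are dense in $L$. If $J$ is not empty, there is a $c>0$ such that*

$$\min_{\alpha\in J}a_\alpha\cdot y\le-2c|y|\qquad(y\in Y).$$

For each $\alpha\notin J$ choose an element of $L$ on which $a_\alpha$ is positive, and let $\bar\lambda$ be their sum. Adding small multiples of $\bar\lambda$ proves the first statement. If $y\in Y$ has $a_\alpha\cdot y\ge0$ for all $\alpha\in J$, then $y+k\bar\lambda\in L$ for large $k$. Hence $a_\alpha\cdot y=0$ for $\alpha\in J$, and $y=0$. Compactness of the unit sphere gives the second statement.

From now on all sets of indices are subsets of $J$. An *$r$-chain* $q=\sum q_I[I]$ is an alternating integer-valued function of ordered $(r+1)$-tuples of indices. Sets are taken in increasing order unless another order is displayed. The boundary of $q$ is given on $r$-tuples $B$ by

$$(\partial q)_B=\sum_j q_{(j,B)}.$$

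Suppose that $\partial q$ involves only free sets. Replacing each index $\alpha$ by the point $a_\alpha$ then turns $\partial q$ into a cycle in $Y$ which misses the origin. Its winding number about the origin, found by counting intersections with a ray, is

$$\sum_B(\partial q)_B\operatorname{sgn}\det a_B. \tag{1}$$

Here $a_B$ has the rows $a_\beta$, $\beta\in B$. The sum extends over those $B$ whose vectors generate a cone containing $v$, where $v$ is any fixed vector of $Y$ not spanned by fewer than $r$ of the $a_\alpha$, $\alpha\in J$.

We call $q$ an *enclosure* if $\partial q$ involves only free sets and has winding number $1$. A positively oriented triangulation of the convex hull of the $a_\alpha$, $\alpha\in J$, with vertices among these points, is an example. When $r=0$ an enclosure is a $0$-chain whose coefficients have sum $1$. When $J$ is empty there is none.

For a set $I$ of $r+1$ indices let $\sigma_I$ be the sign of the determinant with rows $(1,a_i)$, $i\in I$. A *pivot* is a point of $Y$ which lies in no convex hull of $r$ or fewer of the $a_\alpha$, $\alpha\in J$, and which is nearer the origin than the hull of any free set.

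**LEMMA 2:2.** *If $q$ is an enclosure and $v$ a pivot, there is a balanced set $I$ whose hull contains $v$ and for which $q_I\sigma_I>0$.*

The cycle $\partial q$ misses the segment from $0$ to $v$, so it winds once about $v$. This winding number is the sum of $q_I\sigma_I$ over the simplices containing $v$, and none of those is free.

**LEMMA 2:3.** *A pointwise Lipschitz map from an open subset of $\mathbb R^k$ to $\mathbb R^k$ is differentiable almost everywhere and carries null sets to null sets. The set where it is differentiable with Jacobian zero has a null image.*

The first assertion is Stepanov's theorem, which applies to each component. The domain is a countable union of measurable sets on each of which the map is Lipschitz [17, 3.1.8–3.1.9]. A Lipschitz extension from such a set has the same derivative as the map almost everywhere on that set. The other assertions therefore follow from the area formula [17, 3.2.3].

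For the next theorem let $Q$ be the cylinder $-1\le t\le b$, $|y|\le\rho$ in $\mathbb R\times Y$. It has a bottom $t=-1$, a top $t=b$ and, if $r>0$, a side $|y|=\rho$. Let $G:Q\to\mathbb R^J$ be continuous, with $G_\alpha(-1,y)=a_\alpha\cdot y$, and let $w\in\mathbb R^J$ have negative components. A *crossing* is a point where $G_\alpha\ge w_\alpha$ for all $\alpha$, with equality for more than $r$ indices.

**THEOREM 2:1.** *Suppose that the set $\{G\ge w\}$ misses the top and the side. Suppose that each crossing is interior to $Q$, that equality holds there on a set $I$ of exactly $r+1$ indices, and that $G_I=(G_i)_{i\in I}$ is differentiable there with nonzero Jacobian. Then the crossings are finite in number, and*

$$q=-\sum_{\text{crossings}}\operatorname{sgn}\frac{\partial G_I}{\partial(t,y)}\,[I]$$

*is an enclosure.*

The crossings form a compact set of isolated points, hence a finite set. Surround them by disjoint closed balls in the interior of $Q$. Take the balls so small that in each one $G_j>w_j$ for $j\notin I$, and $G_I=w_I$ only at the center.

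For small $\tau>0$ take a smooth map $\tilde G$ whose components are within $\tau$ of those of $G$ and agree with them on the bottom. Take a smooth nondecreasing function $H$ which is $0$ on $(-\infty,-\tau]$ and $1$ on $[\tau,\infty)$. Put $H_\alpha=H(\tilde G_\alpha-w_\alpha)$. For any tuple $C=(c_1,\dots,c_k)$ of distinct indices define

$$\beta_C=\Big(\prod_{j\notin C}H_j\Big)\,dH_{c_1}\wedge\dots\wedge dH_{c_k}.$$

For an $r$-tuple $B$ we have $d\beta_B=\sum_{j\notin B}\beta_{(j,B)}$. If $\tau$ is small, $\beta_B$ vanishes near the top and the side. Stokes's theorem then gives

$$\sum_{j\notin B}\int_Q\beta_{(j,B)}=-\int_{\text{bottom}}\beta_B, \tag{2}$$

where the bottom is oriented by the coordinates $y$.

Let $I$ have $r+1$ members. For small $\tau$ the form $\beta_I$ is supported in the balls belonging to $I$. In each of them it is the pull-back by $\tilde G_I$ of a form of integral $1$ concentrated near $w_I$. Its integral over that ball is therefore the degree of $\tilde G_I$ at $w_I$ [18, Chapter 1]. This equals the degree of $G_I$, which is the sign of the Jacobian at the center. Hence $\int_Q\beta_I=-q_I$.

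The convex set $\{y:a_\alpha\cdot y\ge w_\alpha,\ \alpha\in J\}$ contains the origin and misses $|y|=\rho$, so it is a polytope inside the bottom. At none of its points do more than $r$ equalities hold. It is therefore simple, and $r$ equalities hold only at its vertices. The argument just given shows that the last integral in (2) is $\operatorname{sgn}\det a_B$ if $B$ belongs to a vertex, and zero otherwise. By (2) this number is $(\partial q)_B$.

Thus $\partial q$ involves only linearly independent sets, which are free. The sum (1) counts the vertices for which $v$ is a positive combination of the rows of $a_B$. There is exactly one, namely the vertex at which $v\cdot y$ is least. The theorem is proved.

## 3. Necessary conditions involving the signs of Jacobians

Let $\lambda$ be an interior direction. For small $\delta>0$ put

$$K(\lambda,\delta)=\{t(\lambda+\xi):0<t<\delta,\ |\xi|<\delta\},\qquad \mu(x)=\min\{0,\ g_\alpha(x):\alpha\in J\}.$$

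For a set $I$ of $r+1$ indices define the open set

$$V_I(\lambda,\delta)=\{x\in K(\lambda,\delta):g_i(x)<(1-\delta)\mu(x)\ \text{ for all } i\in I\}.$$

On it the constraints of $I$ are all violated, each nearly as much as the worst constraint of $J$. It shrinks as $\delta$ decreases. Where the $g_i$ are differentiable, let

$$D_I(x,\lambda)=\det\big\|\,\nabla g_i(x)\cdot\lambda,\ \nabla g_i(x)\cdot e_1,\ \dots,\ \nabla g_i(x)\cdot e_r\,\big\|_{i\in I}.$$

A *table* $P$ assigns a subset $P_I$ of $\{+1,-1\}$ to each balanced set $I$ of $r+1$ indices. An enclosure $q$ *fits* $P$ if, for each such $I$, either $q_I=0$ or $\operatorname{sgn}q_I\in P_I$. Whether some enclosure fits a given table is a question of solving finitely many linear equations and inequalities in integers, and can be decided in finitely many steps.

The table $S(\lambda)$ of the functions $g_\alpha$ is defined as follows. A sign $\sigma$ belongs to $S_I(\lambda)$ if, for every small $\delta$, we have $\sigma D_I(x,\lambda)<0$ on a subset of $V_I(\lambda,\delta)$ of positive measure. We call $\lambda$ *blocked* if some enclosure fits $S(\lambda)$.

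**THEOREM 3:1.** *An interior direction which is not tangent is blocked.*

Choose $\delta\in(0,1)$ so small that the following hold.

- The cone $K=K(\lambda,\delta)$ contains no admissible point.
- On $K$ we have $g_\alpha>0$ for $\alpha\notin J$.
- For each balanced $I$ and each $\sigma\notin S_I(\lambda)$, the part of $V_I=V_I(\lambda,\delta)$ where $\sigma D_I<0$ is null.

Then $J$ is not empty and $\mu<0$ on $K$. Let $N$ be the union of the null sets just mentioned and the null set of points near the origin where some $g_\alpha$ is not differentiable.

For each set $I$ of $r+1$ indices, the vectors $(a_i\cdot y)_{i\in I}$ form a proper subspace of $\mathbb R^I$. We can therefore choose $\omega\in\mathbb R^J$ near $(1,\dots,1)$, and then $\gamma>0$, so that

$$\max_{i\in I}|a_i\cdot y+\omega_i|\ge3\gamma\quad\text{for all such } I \text{ and all } y\in Y, \tag{3}$$

$$\omega_i-2\gamma>(1-\delta)(\omega_\alpha+2\gamma)>0\qquad(i,\alpha\in J). \tag{4}$$

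Put $\varepsilon=\delta/2$, and take the cylinder $Q$ with $0<b<\delta$ and $\rho=\varepsilon b$. For small $z$ orthogonal to $\lambda$ and $Y$ define

$$G^z_\alpha(t,y)=\begin{cases}g_\alpha(z+t\lambda+y),&t\ge0,\\ (1+t)\,g_\alpha(z+y)-t\,a_\alpha\cdot y,&t\le0.\end{cases}$$

In the part $R$ of $Q$ where $|y|\ge\varepsilon t$, differentiability at the origin gives

$$G^0_\alpha(t,y)=a_\alpha\cdot y+o(|y|) \tag{5}$$

uniformly in $t$. By Lemma 2:1 we may fix $b$ so small that $\min_\alpha G^0_\alpha\le-c|y|$ on $R$. Then $\min_\alpha G^0_\alpha$ is negative on the side, which lies in $R$. It is also negative on the top, whose points correspond to points of $K$.

For $\eta>0$ consider the compact sets

$$T=\{(t,y)\in Q:G^0_\alpha\ge-\eta(\omega_\alpha+2\gamma)\ \text{ for all }\alpha\in J\},$$

$$T_I=\{(t,y)\in T:G^0_i\le-\eta(\omega_i-2\gamma)\ \text{ for all } i\in I\}.$$

For small $\eta$ the set $T$ misses the top and the side. On $T\cap R$ we have $|y|=O(\eta)$, so for small $\eta$ the error in (5) is less than $\gamma\eta$. At a point of $T_I\cap R$ the vector $y/\eta$ would then contradict (3).

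Fix such an $\eta$. Each $T_I$ now lies in the open set

$$O=\{(t,y):0<t<b,\ |y|<\varepsilon t\},$$

and (4) shows that $t\lambda+y\in V_I$ for $(t,y)\in T_I$.

Next choose $z$ so small that $|G^z_\alpha-G^0_\alpha|<\gamma\eta$ on $Q$, and that $z+t\lambda+y\in V_I$ for $(t,y)\in T_I$. By Fubini's theorem we may also require that

$$N^z=\{(t,y)\in O:z+t\lambda+y\in N\}$$

be null in $\mathbb R^{r+1}$. If $n=r+1$ we take $z=0$.

Finally choose $w$ with $|w_\alpha+\eta\omega_\alpha|<\gamma\eta$ for all $\alpha\in J$, subject to two conditions.

(a) For each set $I$ of $r+1$ indices, $G^z_I$ does not take the value $w_I$ on $N^z$, or at a point of $O$ where its Jacobian vanishes.

(b) For each set $C$ of $r+2$ indices, $G^z_C$ does not take the value $w_C$ on $O$.

By Lemma 2:3 these conditions exclude only a null set of vectors $w$. For (b), apply the lemma to $G_C^z$, regarded as a map on $O\times\mathbb R$, and to the null set $O\times\{0\}$.

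The set $\{G^z\ge w\}$ lies in $T$, and a crossing with equality on $I$ lies in $T_I\subset O$. By (a) and (b), Theorem 2:1 applies and yields an enclosure $q$. A crossing belonging to a balanced $I$ corresponds to a point $x\in V_I\setminus N$, and contributes $\sigma=-\operatorname{sgn}D_I(x,\lambda)$ to $q_I$. The definition of $N$ forces $\sigma\in S_I(\lambda)$. Hence $q$ fits $S(\lambda)$, as was to be shown.

**THEOREM 3:2.** *Suppose that $L$ is generated, as a closed convex cone, by the unblocked interior directions together with the initial directions of admissible arcs. If $f(0)$ is a minimum, the multiplier rule holds. In particular it holds at a minimum if no interior direction is blocked.*

Every one of the generating directions $\lambda$ is tangent, by Theorem 3:1 or by its arc. Since $f(0)$ is a minimum, $\nabla f(0)\cdot\lambda\ge0$. This inequality extends to all of $L$. By Farkas's theorem [1, Theorem 2:1], $\nabla f(0)$ is a non-negative combination of the $a_\alpha$. The last statement follows from Lemma 2:1.

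**COROLLARY.** *If $f(0)$ is a minimum and the multiplier rule fails, then there are interior directions with $\nabla f(0)\cdot\lambda<0$, and all of them are blocked.*

Such directions exist by Farkas's theorem and Lemma 2:1, and they cannot be tangent.

## 4. Special cases and examples

By Lemma 2:2 every enclosure involves a balanced set, so the last corollary contains Theorem 1:2. The same lemma gives a test in which only the simplices containing one point need be examined.

**THEOREM 4:1.** *Let $\lambda$ be an interior direction and $v$ a pivot. Suppose that, for some $\delta$ and each set $I$ of $r+1$ indices whose hull contains $v$,*

$$\sigma_ID_I(x,\lambda)\ge0\quad\text{almost everywhere in }V_I(\lambda,\delta).$$

*Then $\lambda$ is not blocked.*

For these sets $\sigma_I\notin S_I(\lambda)$, whereas every enclosure has $\operatorname{sgn}q_I=\sigma_I$ for one of them.

Under the hypotheses of Theorem 1:3 the whole table is empty, as the next theorem shows.

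**THEOREM 4:2.** *Suppose that the $g_\alpha$ are of class $C^1$ and that an error bound holds in some cone $K(\lambda,\delta_0)$ about an interior direction. Then for small $\delta$ the set $V_I(\lambda,\delta)$ is empty for every balanced $I$, and $\lambda$ is not blocked.*

Some convex combination $u$ of the $g_i$, $i\in I$, has $\nabla u(0)=0$. Let $x\in V_I(\lambda,\delta)$ with $\delta$ small. The constraints outside $J$ hold at $x$, so there is an admissible $x'$ with $|x'-x|\le C|\mu(x)|$, where $C$ is fixed. But $u(x')-u(x)>(1-\delta)|\mu(x)|$. For small $\delta$ this contradicts the mean value theorem.

The inclusion is strict even for polynomials. In $\mathbb R^3$ let

$$g_1=x_2,\quad g_2=-x_2+x_1x_3-x_1^4,\quad g_3=x_3+x_1^2,\quad g_4=-x_3+x_1^2,\quad g_5=x_1.$$

Here $J=\{1,2,3,4\}$, $r=2$, and $L$ is the ray through $\lambda=(1,0,0)$. A small positive multiple of $a_1+a_4$ is a pivot, and it lies only in the triangles $\{1,2,4\}$ and $\{1,3,4\}$. For $0<x_1<1$,

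$$g_1+g_2+x_1g_4=x_1^3-x_1^4>0,\qquad g_3+g_4>0.$$

Both sets $V_I$ are therefore empty, and Theorems 4:1 and 3:2 give the multiplier rule. The earlier conditions fail for the following reasons.

- At $(\tau,-\tau^4/2,0)$ we have $g_1=g_2=-\tau^4/2$. So quasinormality fails, even in the direction $\lambda$.
- Admissible points with $x_1>0$ have $x_3\ge x_1^3$. For small $\tau>0$ the point just named is thus at distance at least $\tau^3/8$ from the admissible set. So there is no error bound, and the rank condition of [8] fails.
- At $(0,0,-\tau)$ we have $\nabla g_1+\nabla g_2=(-\tau,0,0)$, while $(-1,0,0)$ is not a non-negative combination of the $a_\alpha$. So cone continuity fails.
- The admissible set has interior points arbitrarily near the origin, although its tangent cone is a ray. It therefore has no description satisfying the Mangasarian–Fromovitz condition, and the constrained rank condition fails by [9, Theorem 3.4].

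In a second example it is the sign of a Jacobian that decides. In the $(t,y)$-plane let

$$g_1=y+3t^2,\quad g_2=3t^2-y,\quad g_3=(y+2t^2)(2y+t^2)(y-t^2),\quad g_4(t,y)=g_3(t,-y),\quad g_5=t.$$

Now $r=1$ and $\lambda=(1,0)$. For $t>0$ the only pairs violated together are $\{1,3\}$, $\{2,4\}$ and $\{3,4\}$, and the three sets $V_I$ are nonempty. These pairs support exactly one enclosure, $[2,4]+[4,3]+[3,1]$. On $V_{\{3,4\}}$ the ratio $y/t^2$ tends to zero with $\delta$, and $D_{(4,3)}/t^9$ tends to $72$. Since this is positive, the enclosure does not fit, and $\lambda$ is not blocked.

## 5. A converse theorem

**THEOREM 5:1.** *Let vectors $a_1,\dots,a_m$, an interior direction $\lambda$ and an enclosure $q$ be given. There are everywhere differentiable, locally Lipschitz functions $g_\alpha$, with $g_\alpha(0)=0$ and $\nabla g_\alpha(0)=a_\alpha$, such that:*

*(i) no point with $\lambda\cdot x>0$ is admissible;*

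*(ii) if the constraints of a balanced set $I$ of $r+1$ indices are all violated at $x$, then $\lambda\cdot x>0$, and either $D_I(x,\lambda)=0$ or $q_ID_I(x,\lambda)<0$;*

*(iii) for $\alpha\in J$, the function $g_\alpha$ depends only on $t=\lambda\cdot x$ and the projection $y$ of $x$ on $Y$.*

We may suppose $|\lambda|=1$. For $\alpha\notin J$ put $g_\alpha=a_\alpha\cdot x$. If $r=0$, choose $\beta$ with $q_\beta>0$, put $g_\beta=-\max(t,0)^2$, and let the other $g_\alpha$, $\alpha\in J$, vanish. We assume from now on that $r\ge1$.

Two standard facts of topology will be used [19, Sections 4.2, 4.3 and 4.G].

(A) Suppose that all nonempty intersections of members of a finite open covering of a sphere are contractible. Then the map into the nerve given by a partition of unity is a homotopy equivalence.

(B) Let $W$ be a compact connected oriented triangulated $k$-manifold with boundary, $k\ge3$, and let $Z$ be a $(k-2)$-connected complex. A map $\partial W\to Z$ extends over $W$ if it carries the fundamental class of $\partial W$ to zero. Indeed the image of that class is the only obstruction, and it lies in $H^k(W,\partial W;\pi_{k-1}Z)\cong H_{k-1}(Z)$.

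We first represent $q$ by a map of a manifold. In the standard simplex of $\mathbb R^J$ let $\Sigma_0$ be the complex of free sets. Let $\Sigma_1$ be obtained from it by adding all sets of at most $r$ indices, and $\Sigma_2$ by adding all sets of at most $r+1$ indices. In the rest of the proof $I=(i_0,\dots,i_r)$ denotes a balanced set. Each such $I$ is a maximal face of $\Sigma_2$.

The open hemispheres $a_\alpha\cdot\zeta>0$ cover the unit sphere of $Y$ by Lemma 2:1. By the separation theorem their nerve is $\Sigma_0$. Let $\varphi_0$ be the map of the sphere into $\Sigma_0$ with coordinates proportional to $\max(0,a_\alpha\cdot\zeta)$. By (A) it generates the reduced homology group of $\Sigma_0$ in dimension $r-1$. Its winding number is $1$, because $\sum\varphi_{0\alpha}(\zeta)a_\alpha$ has positive inner product with $\zeta$. Hence $\varphi_0$ is homologous to $\partial q$ in $\Sigma_0$. In $\Sigma_1$ it is therefore homologous to the sum of $q_I\,\partial[I]$ over the balanced sets.

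We claim that $\varphi_0$ extends to a map $\varphi:\Gamma\to\Sigma_2$ of the following kind. The oriented manifold $\Gamma$ is the unit ball of $Y$, with handles attached if $r=2$. It contains finitely many disjoint smooth simplices, each mapped diffeomorphically onto a face $I$ having $q_I\ne0$, with orientation $\operatorname{sgn}q_I$. The rest of $\Gamma$ is mapped into $\Sigma_1$. There are three cases.

- If $r\ge3$, place $|q_I|$ such simplices in the ball for each $I$, and apply (B) to what remains. The complex $\Sigma_1$ is $(r-2)$-connected, since it contains the full $(r-1)$-skeleton of the simplex.
- If $r=2$, the complex $\Sigma_1$ is connected. The loop $\varphi_0$ is a product of commutators and of conjugates of the loops $(\operatorname{sgn}q_I)\partial[I]$, each taken $|q_I|$ times. Use one handle for each commutator.
- If $r=1$, the complex $\Sigma_0$ consists of two disjoint simplices. When these are contracted to points, $q$ becomes an integral flow of value $1$ from the one containing $\varphi_0(-1)$ to the one containing $\varphi_0(1)$. Let $\varphi$ follow a directed path of this flow.

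We next extend $\varphi$ to

$$M=\{(s,\zeta):s\in\mathbb R/\mathbb Z,\ \zeta\in Y,\ |\zeta|\le2\}.$$

Embed $\Gamma$ as the ball $s=0$, $|\zeta|\le1$, with its handles, if any, close to the center. There is a continuous $\Phi:M\to\Sigma_2$ which equals $\varphi$ on $\Gamma$ and equals $\varphi_0(\zeta/|\zeta|)$ for $|\zeta|\ge1$. For $r\ne2$ take $\Phi$ independent of $s$. For $r=2$ cut the solid torus $|\zeta|\le1$ along $\Gamma$. The result is a connected $3$-manifold on whose boundary the prescribed map factors through $\Gamma$. Since $H_2(\Gamma)=0$ and $\Sigma_2$ is simply connected, (B) supplies the extension.

Let $A$ be the compact set of points of $\Gamma$ where, for some $I$, all the $\varphi_i$, $i\in I$, are at least $1/(2m)$. Approximate $\Phi$ by a smooth map into $\mathbb R^J$ which agrees with $\varphi$ on a neighborhood of $A$ in $\Gamma$. Add a small constant vector, and call the result $\psi$. By Sard's theorem we can arrange that $|\psi_\alpha-\Phi_\alpha|<1/(8m)$ and that zero is a regular value of each map

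$$\theta_I=(\psi_{i_1}-\psi_{i_0},\dots,\psi_{i_r}-\psi_{i_0}).$$

Since $\max_\alpha\Phi_\alpha\ge1/m$, we have

$$\psi_\alpha\ge\max_\beta\psi_\beta-\frac1{4m}\quad\Longrightarrow\quad\Phi_\alpha\ge\frac1{2m}. \tag{6}$$

Let $Z_I$ be the set where $\psi_i=\max_\beta\psi_\beta$ for all $i\in I$. By (6) and the maximality of the face $I$, no other index attains the maximum there. Thus the $Z_I$ are disjoint and lie in $|\zeta|<1$, and each is open and closed in $\theta_I^{-1}(0)$. They consist of finitely many smooth closed curves. Orient these so that the derivative of any function $u$ along $Z_I$ has the sign of $\partial(u,\theta_I)/\partial(s,\zeta)$.

By (6), $Z_I$ meets $\Gamma$ only at points of $A$ in the simplices mapped onto $I$. There the restriction of $\theta_I$ to $\Gamma$ has a Jacobian of sign $\operatorname{sgn}q_I$, so every intersection has that sign. The number $k$ of times a curve of $Z_I$ winds around $\mathbb R/\mathbb Z$ is its intersection number with $\Gamma$. Consequently $k=0$ or $kq_I>0$.

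Take disjoint tubular neighborhoods of the curves. On each let $\vartheta\in\mathbb R/\mathbb Z$ be an angular coordinate with positive derivative along the curve. Then $k\vartheta-s$ has a single-valued real determination on that neighborhood. Choose a smooth function $p$ on $M$ equal to this determination near each curve, and put $u=s+p$. Near each curve $du=k\,d\vartheta$. Hence on a neighborhood of $Z_I$,

$$\frac{\partial(u,\theta_I)}{\partial(s,\zeta)}\ \text{ is zero or has the sign of }q_I. \tag{7}$$

By compactness there is a $\kappa\in(0,1/(4m))$ such that (7) holds wherever all the $\psi_i$, $i\in I$, are within $\kappa$ of $\max_\beta\psi_\beta$. Let $\chi$ be smooth and zero on $(-\infty,0]$, with $\chi'>0$ on $(0,\infty)$ and $\chi(\kappa)=1$. The equation $\sum_\alpha\chi(\psi_\alpha-\nu)=1$ defines a smooth function $\nu\ge\max_\beta\psi_\beta-\kappa$. Put

$$h_\alpha=\chi(\psi_\alpha-\nu).$$

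These functions have sum $1$, and by (6), $h_\alpha>0$ implies $\Phi_\alpha>0$.

We can now define the constraints. Let $\varrho(\zeta)$ be smooth, with values in $[0,1]$, equal to $0$ for $|\zeta|\le1$ and to $1$ for $|\zeta|\ge3/2$. For $t>0$ set $s=\log t$ and $\zeta=-y/t^2$. For $\alpha\in J$ put

$$g_\alpha=\varrho\,a_\alpha\cdot y-(1-\varrho)\,e^{2u}h_\alpha\qquad(t>0,\ |\zeta|\le2),$$

and put $g_\alpha=a_\alpha\cdot y$ elsewhere.

For $t>0$ the difference $g_\alpha-a_\alpha\cdot y$ is $t^2$ times a smooth function of $(s,\zeta)$, periodic in $s$ and of compact support in $\zeta$. It is therefore $O(t^2)$, and its first derivatives in $(t,y)$ are bounded when $t$ is bounded. This proves the assertions about differentiability, the Lipschitz property and the gradients. Statement (iii) is evident.

If $1\le|\zeta|\le2$, then $h_\alpha>0$ implies $a_\alpha\cdot y<0$. Thus for $t>0$ and $|\zeta|\le2$ every constraint with $h_\alpha>0$ is violated. For $|\zeta|>2$ some constraint is violated by Lemma 2:1. This proves (i).

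Outside the region $t>0$, $|\zeta|<1$, every violated constraint of $J$ has $a_\alpha\cdot y<0$, so these constraints form a free set. Suppose then that a balanced $I$ is violated at a point of this region. Near that point $g_i=-Eh_i$, where $E=e^{2u}$. Also $\sum_{i\in I}h_i=1$, because $I$ is a maximal face. Hence

$$dg_{i_0}\wedge\dots\wedge dg_{i_r}=(-1)^{r+1}E^r\,dE\wedge dh_{i_1}\wedge\dots\wedge dh_{i_r}.$$

With $c_j=1/\chi'(\psi_{i_j}-\nu)>0$ we have

$$d(\psi_{i_j}-\psi_{i_0})=c_j\,dh_{i_j}+c_0\sum_{l=1}^r dh_{i_l}\qquad(j=1,\dots,r),$$

and the matrix of this system is positive definite. Finally $\partial(s,\zeta)/\partial(t,y)$ has the sign $(-1)^r$. It follows that $D_I$ is a negative multiple of the Jacobian in (7). This proves (ii) and completes the proof.

**THEOREM 5:2.** *Let vectors $a_1,\dots,a_m$ with $L\ne\{0\}$ and a table $P$ be given. Consider all systems $g_\alpha$ which satisfy the standing assumptions of Section 1, have these gradients at the origin, and have $S_I(\lambda)\subset P_I$ for every balanced $I$ and every interior $\lambda$. The following statements are equivalent.*

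*(i) No enclosure fits $P$.*

*(ii) For every such system, the multiplier rule holds whenever $f$ is differentiable at the origin and $f(0)$ is a minimum.*

*(iii) Statement (ii) holds for linear $f$ and for those systems which are everywhere differentiable and locally Lipschitz.*

Theorem 3:2 shows that (i) implies (ii), and (ii) includes (iii).

Suppose that an enclosure $q$ fits $P$. Choose an interior direction $\lambda$ of length $1$ and take the functions of Theorem 5:1. For any interior $\lambda'$,

$$D_I(x,\lambda')=(\lambda\cdot\lambda')\,D_I(x,\lambda).$$

If $\lambda\cdot\lambda'\ge0$, part (ii) of that theorem gives $S_I(\lambda')\subset P_I$. If $\lambda\cdot\lambda'<0$, it shows that $V_I(\lambda',\delta)$ is empty for balanced $I$ and small $\delta$. The system therefore belongs to the class considered.

The function $f=-\lambda\cdot x$ has a minimum at the origin. But $\nabla f(0)\cdot\lambda<0$ although $\lambda\in L$, so no multipliers exist. Thus (iii) implies (i).

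## LIST OF REFERENCES

1. Karush, W., Minima of Functions of Several Variables with Inequalities as Side Conditions, M.S. dissertation, University of Chicago, 1939.
2. Guignard, M., Generalized Kuhn–Tucker Conditions for Mathematical Programming Problems in a Banach Space, SIAM Journal on Control, vol. 7 (1969), pp. 232–241.
3. Gould, F. J., and Tolle, J. W., A Necessary and Sufficient Qualification for Constrained Optimization, SIAM Journal on Applied Mathematics, vol. 20 (1971), pp. 164–172.
4. Hestenes, M. R., Optimization Theory: The Finite Dimensional Case, Wiley, 1975.
5. Bertsekas, D. P., and Ozdaglar, A. E., Pseudonormality and a Lagrange Multiplier Theory for Constrained Optimization, Journal of Optimization Theory and Applications, vol. 114 (2002), pp. 287–343.
6. Ioffe, A. D., Necessary and Sufficient Conditions for a Local Minimum, 1, SIAM Journal on Control and Optimization, vol. 17 (1979), pp. 245–250.
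7. Minchenko, L., and Tarakanov, A., On Error Bounds for Quasinormal Programs, Journal of Optimization Theory and Applications, vol. 148 (2011), pp. 571–579.
8. Andreani, R., Haeser, G., Schuverdt, M. L., and Silva, P. J. S., Two New Weak Constraint Qualifications and Applications, SIAM Journal on Optimization, vol. 22 (2012), pp. 1109–1135.
9. Andreani, R., Haeser, G., da Rosa, M., and Silveira, T. P., Directional Rank Conditions and Multiplier-Independent Second-Order Optimality in Nonlinear Programming, arXiv:2612.11373.
10. Andreani, R., Martínez, J. M., Ramos, A., and Silva, P. J. S., A Cone-Continuity Constraint Qualification and Algorithmic Consequences, SIAM Journal on Optimization, vol. 26 (2016), pp. 96–110.
11. Benko, M., Červinka, M., and Hoheisel, T., Sufficient Conditions for Metric Subregularity of Constraint Systems with Applications to Disjunctive and Ortho-Disjunctive Programs, arXiv:1906.08337.
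12. Halkin, H., Implicit Functions and Optimization Problems without Continuous Differentiability of the Data, SIAM Journal on Control, vol. 12 (1974).
13. Xu, M., and Ye, J. J., Relaxed Constant Positive Linear Dependence Constraint Qualification and Its Application to Bilevel Programs, arXiv:1912.12372.
14. Hurwicz, L., and Richter, M. K., Optimization and Lagrange Multipliers: Non-$C^1$ Constraints and "Minimal" Constraint Qualifications, Discussion Paper 280, Center for Economic Research, University of Minnesota, 1995.
15. Musin, O. R., KKM Type Theorems with Boundary Conditions, Journal of Fixed Point Theory and Applications, vol. 19 (2017).
16. De Loera, J. A., Rambau, J., and Santos, F., Triangulations, Springer, 2010.
17. Federer, H., Geometric Measure Theory, Springer, 1969.
18. Deimling, K., Nonlinear Functional Analysis, Springer, 1985.
19. Hatcher, A., Algebraic Topology, Cambridge University Press, 2002.
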